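# Switching Complexity of Risk-Averse Bandit-Arm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk of the total loss over τ pulls of arms with known, nonnegative loss distributions. To minimize the expected loss it is enough to repeat one arm. To minimize the value-at-risk or the average value-at-risk at level λ, a policy must react to its losses. We ask how often it has to change arms. For every fixed ε > 0, we show that Θ(log log(1/λ)) switches are necessary and sufficient to come within a factor 1+ε of the best policy, with a slack of 1+ε in the level in the case of the value-at-risk. The upper bound does not depend on the horizon, the number of arms, or the distributions. For every fixed number k of switches, the worst-case factor lost in average value-at-risk is of order $(\log(1/\lambda)/\log\log(1/\lambda))^{1/(k+1)}$.

## 1 Introduction

[Yu and Nikolova, 2013] study the multi-period risk of a sequence of arms that is chosen before the first pull. They observe that the best sequence may use several arms. They also mention the alternative of choosing each arm after seeing the earlier outcomes, and suggest that the two risks are close under some assumptions, particularly when past samples are plentiful.

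Plentiful samples are not enough. Even when the distributions are known and nothing is left to learn, one well-timed change of arm can remove almost all of the risk.

**Example 1.1** (One switch). Let τ ≥ 2, p ∈ (0,1) and λ ≤ p^τ/2. Arm 1 loses 1 with probability p. Arm 2 loses τ² with probability λ/τ². Otherwise both arms lose nothing. Every fixed sequence of τ arms has average value-at-risk at least τ−1 at level λ. The policy that pulls arm 1 until its first loss, and arm 2 afterwards, has average value-at-risk at most 1+τ²p. This equals 2 when p = 1/τ². (See Appendix A.)

How many changes of arm does a risk-averse decision-maker need in general? The question matters whenever a change is expensive, as it is for a transmitter that must retune to use another channel. A dynamic-programming policy may change arms in every period.

We show that the answer is of order log log(1/λ). The intuition is that, after a run of bad luck of probability $e^{-z}$, the decision-maker can afford an arm whose disasters are $e^{z}$ times more frequent. The relevant values of z go up to log(1/λ), and the choice of arm needs revision roughly when z has grown by a constant factor.

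Section 2 gives the model and Section 3 reviews earlier work. Section 4 treats a fixed number of switches. Section 5 contains the main result and the algorithm that achieves it. Section 6 describes the instances behind the lower bounds, and Section 7 lists open questions. The proofs are in the appendices.

## 2 Problem formulation

There are n arms and τ periods. We work with losses, that is, negated rewards. Each pull of arm i yields an independent copy of a random variable $X^i\ge 0$ with finite mean and known distribution.

A *policy* π chooses the arm $i_t$ from the losses observed before time t and a private random seed. We write $X_t$ for the loss at time t, $S_t=X_1+\dots+X_t$, and $S=S^\pi=S_\tau$. A policy has *at most k switches* if, almost surely, $i_{t+1}\ne i_t$ for at most k values of t.

For a level λ, the value-at-risk (V@R) and the average value-at-risk (AV@R) are

$$\rho^V_\lambda(S)=\min\{x:\mathbb P(S>x)\le\lambda\},\qquad \rho^A_\lambda(S)=\min_{q\in\mathbb R}\Big\{q+\frac1\lambda\,\mathbb E(S-q)_+\Big\}.\tag{1}$$

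We use the following standard facts [Rockafellar and Uryasev, 2002]. The second minimum is attained at $q=\rho^V_\lambda(S)$. The AV@R is monotone and subadditive, and it is at least as large as both the V@R and the mean. Taking q = 0 shows that $\rho_\lambda^A(U)\le \mathbb E U/\lambda$ for U ≥ 0.

*Remark 1* (Notation). We write ρ(π) for $\rho(S^\pi)$. Throughout, 0 < λ < 1/2 and

$$L=\log(1/\lambda).$$

Logarithms are natural, and o(1) refers to λ → 0.

The *price of k switches* is

$$\Gamma_k(\lambda)=\sup\ \frac{\inf\{\rho^A_\lambda(\sigma):\sigma\text{ has at most }k\text{ switches}\}}{\inf_\pi\rho^A_\lambda(\pi)}.$$

The supremum is over all n, τ and loss distributions for which the denominator is positive.

## 3 Related work

The multi-period objective is that of [Yu and Nikolova, 2013], whose benchmark is the best fixed sequence. Our benchmark is the best policy. It can be found by dynamic programming with the accumulated loss as a state variable [Bäuerle and Ott, 2011], and regret bounds for learning it appear in [Wang *et al.*, 2023]. These results do not limit the number of switches. [Min *et al.*, 2022] compare adaptive and fixed schedules for the AV@R in a model of trade execution. [Sani *et al.*, 2012] and [Vakili and Zhao, 2016] study the empirical mean-variance, and the latter compare the best single arm with the best policy for that criterion.

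The closest results that we know concern block-adaptive policies in stochastic combinatorial optimization [Bhalgat *et al.*, 2011; Li and Yuan, 2013; Fu *et al.*, 2018]. In particular, [Fu *et al.*, 2018] approximate the best probability of meeting a slightly relaxed target to within an *additive* error ε. They use a number of blocks per path that is polynomial in 1/ε. A guarantee at level λ needs an additive error below λ, so this approach leads to polynomially many blocks in 1/λ. Our bound is doubly logarithmic. Their model allows each item to be used only once, whereas our proof relies on pulling an arm repeatedly. Error bounds for piecewise constant controls of diffusions are also additive, and they assume Lipschitz data [Krylov, 1999; Jakobsen *et al.*, 2019].

Comparing fixed plans with policies follows [Dean *et al.*, 2008]. A gap of the form log m/log log m occurs in stochastic load balancing on m machines [Gupta *et al.*, 2021]. Trade-offs in which r rounds of adaptivity yield an r-th root are known for stochastic submodular cover [Agarwal *et al.*, 2019; Ghuge *et al.*, 2021]. In risk-neutral bandits, about log log τ switches suffice for near-optimal regret [Cesa-Bianchi *et al.*, 2013; Simchi-Levi and Xu, 2019]. Those switches serve to learn the distributions, and none is needed once the distributions are known.

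Our algorithm borrows an idea from deterministic control. One minimizes the value function plus a penalty over nearby states, and then holds a control chosen at the minimizer [Krasovskii and Subbotin, 1988; Clarke *et al.*, 1997]. The new ingredients are the penalties and a supermartingale that separates small from large losses. Together they give a *relative* error bound for rare events with no regularity assumption on the distributions.

## 4 A fixed number of switches

The upper bounds of this section extract useful arms from an arbitrary policy. We split a loss into its truncated part min(X,1) and its excess $(X-1)_+$, and set

$$K_i(\theta)=\log\mathbb E\,e^{\theta\min(X^i,1)},\qquad \xi_i=\mathbb E(X^i-1)_+ .$$

**Lemma 4.1** (Arm extraction). *Suppose that some policy has $\mathbb E(S-1)_+\le\lambda$. Suppose that θ ≥ 1 and $8\lambda\theta e^{2\theta+1}\le1$, and let N be an integer with $1\le N\le e^\theta$. Then some arm i satisfies*

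$$\tau K_i(\theta)\le 8N\theta\qquad\text{and}\qquad \tau\xi_i\le 20\lambda e^{\theta}/N .$$

A larger θ gives an arm whose truncated losses are better controlled and whose excess may be larger. This suggests a *stop-loss rule*: fix a list of k+1 arms, and move to the next arm whenever the truncated loss incurred with the current one reaches a threshold. Such rules have the optimal order of risk.

**Theorem 4.2** (Price of k switches). *For every fixed k ≥ 0 and all sufficiently small λ,*

$$\frac{1}{50(k+1)}\Big(\frac{L}{\log L}\Big)^{\frac1{k+1}}\ \le\ \Gamma_k(\lambda)\ \le\ 12(k+1)\Big(\frac{L}{\log L}\Big)^{\frac1{k+1}} .$$

*The upper bound is achieved by a stop-loss rule. Moreover, $\Gamma_0(\lambda)=(\tfrac12+o(1))L/\log L$.*

*Remark 2* (Fixed sequences). The proof of the lower bound on $\Gamma_0$ applies to all fixed sequences, however often they change arms. In the worst case, therefore, switches help only when they respond to outcomes.

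## 5 From a fixed number of switches to near-optimal risk

By Theorem 4.2, no fixed number of switches gives a bounded ratio for all λ. Our main result is that a very slowly growing number gives a ratio close to one. Let

$$k(\varepsilon,\lambda)=C\varepsilon^{-8}\log\frac{2+\log(1/\lambda)}{\varepsilon},$$

where C is a sufficiently large absolute constant.

**Theorem 5.1** (AV@R and V@R switching bound). *Let ε ∈ (0,1] and let π be any policy. There are deterministic policies σ and σ′, each with at most k(ε,λ) switches, such that*

$$\rho^A_\lambda(\sigma)\le(1+\varepsilon)\rho^A_\lambda(\pi),\qquad \rho^V_{(1+\varepsilon)\lambda}(\sigma')\le(1+\varepsilon)\rho^V_\lambda(\pi).$$

With randomization, a single policy imitates the whole tail of π down to probability λ.

**Theorem 5.2** (All levels at once). *Let ε ∈ (0,1] and B > 0, and let π be any policy. There is a policy σ with at most k(ε,λ) switches such that*

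$$\mathbb P(S^\sigma>x+\varepsilon B)\le(1+\varepsilon)\max\{\mathbb P(S^\pi>x),\lambda\}\qquad\text{for all }x\in[0,B].$$

The dependence on λ is optimal, even if a large constant factor is tolerated.

**Theorem 5.3** (Lower bound). *Fix any ε > 0. For all sufficiently small λ, there are an instance and a policy π such that every policy σ with at most*

$$\Big(\frac12-o(1)\Big)\frac{\log\log(1/\lambda)}{\log(1+3\varepsilon)}$$

*switches has $\rho^V_{2\lambda}(\sigma)>(1+\varepsilon)\rho^A_\lambda(\pi)$.*

Since $\rho^V_{2\lambda}\le\rho^V_\lambda\le\rho^A_\lambda$, this lower bound applies to both parts of Theorem 5.1.

### 5.1 The value function

Theorems 5.1 and 5.2 reduce to minimizing an expected terminal cost $\mathbb E f(S)$. Let $\mu=\min_i\mathbb E X^i$. We call $f:\mathbb R\to[0,\infty)$ *admissible* in either of two cases:

- **(a)** f is nondecreasing, left-continuous, and equal to 1 on (1/2,∞). In this case we put c = 0.
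- **(b)** $f(s)=(s-q)_+$ with 0 ≤ q ≤ 1/2, and τμ ≤ 1/2. In this case we put c = 1.

Fix a floor η ∈ (0,1]. For real s and r = 0,…,τ−1, define

$$h(\tau,s)=\eta+f(s),\qquad h(r,s)=\min_i\mathbb E\,h(r+1,s+X^i).\tag{2}$$

By backward induction, h is nondecreasing and left-continuous in s, and $h(0,0)=\eta+\min_\pi\mathbb E f(S^\pi)$. The same induction gives

$$h(r,s)\ge\eta+f(s),\qquad h(r,s)=\eta+f(s)+c(\tau-r)\mu\quad\text{for }s>\tfrac12 .\tag{3}$$

In particular, h(r,s) ≤ 7/2 for s ≤ 2.

### 5.2 The LazyRisk Algorithm

Fix an accuracy δ ∈ (0,1/20], and put

$$\Lambda=\log\frac5\eta,\quad D=\log\frac{\Lambda}{\delta^2},\quad \gamma=\frac{\delta^4}{3},\quad \kappa=\frac{4D}{\gamma\tau},\quad m=\Big\lfloor\frac\gamma\kappa\Big\rfloor-1 .$$

The algorithm keeps a virtual time r and a virtual loss s, which need not equal the true ones. Two offsets a and b record the discrepancies in loss and in time, and each offset carries a penalty.

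The time penalty is $g(b)=\delta e^{\kappa b}$. The loss penalty is $p(a)=\int_0^a\theta(y)\,dy$, where the slope θ is defined as follows. For a ≤ 0, θ(a) = δ. For a > 0, θ solves

$$(\log\theta)'=\frac1{w(\theta)},\qquad w(\theta)=\frac\delta D+\frac{\delta^2}\theta,$$

until it reaches Λ/δ, and it is constant afterwards. Finally, let $\ell(a)=\delta\,w(\theta(a))$, and define the potential

$$\Phi(r,s,a,b)=h(r,s)\,e^{p(a)+g(b)} .$$

> If τ ≤ 144Dδ⁻⁸, follow the optimal policy given by (2). Otherwise, start from (r,s,a,b) = (0,0,0,0) and repeat the following two steps until τ pulls have been made.
>
> **Review.** Replace (r,s,a,b) by a minimizer of Φ among the quadruples with r ∈ {0,…,τ}, s ≤ 2, and the same values of s+a and r−b.
>
> **Phase.** Let i attain the minimum in (2) at (r,s), and fix ℓ = ℓ(a). Pull arm i until the total loss in this phase exceeds ℓ or the phase has m pulls. After each pull, with loss X:
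>
> - if X ≤ ℓ (*small*), set $a\leftarrow a+e^{-7\delta}X$ and $b\leftarrow b-e^{-\gamma}$;
> - if X > ℓ (*large*), set $r\leftarrow r+1$, $s\leftarrow s+X$ and $a\leftarrow a-\delta\ell$.
>
> **Retirement.** As soon as s ≥ 1, after a review or a pull, freeze (r,s,a,b) and use an arm of mean μ for all remaining pulls.

*Figure 1: The LazyRisk Algorithm.*

A minimizer exists at each review, because the objective is lower semicontinuous in s and tends to infinity as s → −∞. We take the one with the least r, and then the least s. Appendix B shows that every review returns r < τ, so the next phase is well defined.

**Proposition 5.4** (Terminal-cost bound). *Suppose that f is admissible. The LazyRisk Algorithm makes at most 144Dδ⁻⁸ switches, and its total loss S satisfies*

$$\mathbb E\,f(e^{-7\delta}S-5\delta)\le e^{4\delta}\Big(\eta+\min_\pi\mathbb E f(S^\pi)\Big).$$

*Remark 3* (The double logarithm). The floor η confines log h, for s ≤ 2, to an interval of length at most Λ. Exponentially growing penalties cross this interval in about log Λ doublings. They are therefore nearly linear over a fraction of about 1/log Λ of the loss scale and of the horizon, and for that long one arm can be held.

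## 6 Hard instances

One family of instances gives Theorem 5.3 and the displayed lower bound of Theorem 4.2. Suppose that L ≥ 2. Take integers τ ≥ 2 and J ≥ 1, and numbers $0=v_0<\dots<v_J\le L$ whose consecutive differences are at least 1. Put W = (J+5) log τ.

The *ladder* has arms 0,…,J. Arm j loses τ (a *disaster*) with probability $3\lambda e^{v_j-W}$. If j < J, it loses 1 with probability $e^{-(v_{j+1}-v_j)}$. Otherwise it loses nothing. These two probabilities are at most 3/64 and 1/e, so the arms are well defined.

**Lemma 6.1** (Ladder).

*(i) The policy that starts with arm 0 and moves up by one arm after each unit loss has $\rho^A_\lambda\le J+1$.*

*(ii) Suppose that a policy with at most k switches has $\rho^V_{2\lambda}<\tau$. Then there is a sequence of arms $j_1,\dots,j_T$, with T ≤ τ, at most k switches, and $j_t<J$ for t < T, that has the following property. With $z_t=\sum_{l\le t}(v_{j_l+1}-v_{j_l})$,*

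$$v_{j_t}\le z_{t-1}+W\qquad\text{for all }t\le T,\tag{4}$$

*and either $j_T=J$, or else $z_T>L/2$.*

Inequality (4) says that an arm may be used only after enough bad luck has been observed.

## 7 Discussion

The number of switches needed for near-optimal multi-period risk is governed by the risk level and the accuracy alone. It is Θ(log log(1/λ)) at every fixed accuracy. With k switches, the price is of order $(L/\log L)^{1/(k+1)}$.

The constants in Theorem 5.1 are large, and its dependence on ε is not settled: the coefficient of log log(1/λ) lies between orders ε⁻¹ and ε⁻⁸. We count switches in the worst case over outcomes, and a constraint on their expected number may behave differently. It also remains open whether a comparable bound on the number of reviews holds when each arm can be pulled only a limited number of times.

## A Proofs for a fixed number of switches

**Proof of the claims in Example 1.1.** The switching policy loses at most 1 on arm 1. It reaches arm 2 with probability at most τp, and each pull of arm 2 has mean λ. By subadditivity, its AV@R is at most 1+τ²p.

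Now consider a fixed sequence with j pulls of arm 2. By (1), $\lambda\rho_\lambda^A(S)\ge\mathbb E[\omega S]$ for every random weight ω ∈ [0,1] of mean λ. Put ω = 1 on the event that arm 2 incurs a loss, which has probability at most λ/τ. Spread the remaining weight over the event that arm 2 incurs no loss and every pull of arm 1 does. This is possible because that event has probability at least $p^\tau/2\ge\lambda$. We obtain

$$\rho_\lambda^A(S)\ge j+(1-1/\tau)(\tau-j)\ge\tau-1.\qquad\blacksquare$$

**Proof of Lemma 4.1.** Run the given policy and let $Y_t=\min(X_t,1)$. Since $\sum_t(X_t-1)_+\le(S-1)_+$, we have $\mathbb E\sum_t\xi_{i_t}\le\lambda$. Say that *overflow* occurs when the running sum of the $Y_t$ first exceeds 1+1/θ. By Markov's inequality, overflow has probability at most λθ, which is less than 0.01.

Divide time into consecutive windows. A window ends when overflow occurs, when the sum of $K_{i_t}(\theta)$ over the window reaches θ+2, or when the horizon is reached. In the absence of overflow, call the window *complete* if this sum has reached θ+2, and *short* otherwise. A new window, possibly empty, is opened only after a complete one, and at most N windows are opened. Let E be the event that some window is short.

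By optional stopping, the exponential of the sum of $\theta Y_t-K_{i_t}(\theta)$ over a window has mean 1, conditionally on the window being opened. This exponential is at most 1/e for a complete window, at most $e^{\theta+1}$ for a short one, and at most $e^{2\theta+1}$ at overflow. Summing over windows gives

$$(1-1/e)\sum_{j=1}^N\mathbb P(\text{window }j\text{ is opened})\le e^{\theta+1}\,\mathbb P(E)+\tfrac18 .$$

Each probability on the left is at least $0.99-\mathbb P(E)$. If $\mathbb P(E)\le1/10$, the left side is at least N/2, so $\mathbb P(E)\ge 3Ne^{-\theta-1}/8$. Since $N\le e^\theta$, in either case $\mathbb P(E)\ge Ne^{-\theta}/10$.

We have $0\le K_i(\theta)\le\theta$, so the sum of $K_{i_t}(\theta)$ over any one window is at most 2θ+2 ≤ 4θ. On E, the windows cover all τ pulls. Hence some outcome in E satisfies both

$$\sum_{t=1}^\tau K_{i_t}(\theta)\le4N\theta\qquad\text{and}\qquad\sum_{t=1}^\tau\xi_{i_t}\le\frac{\lambda}{\mathbb P(E)}\le\frac{10\lambda e^\theta}{N}.$$

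Divide each sum by its final bound and add the results. Some t contributes at most 2/τ to the total, and the arm $i_t$ has the required properties. ∎

**Proof of the upper bounds in Theorem 4.2.** Rescale the losses so that a given policy π has $\rho^A_\lambda(\pi)=1$. By (1), $\mathbb E(S^\pi-1)_+\le\lambda$, so Lemma 4.1 applies.

Let U be the sum of τ independent truncated losses of arm i. Use $y_+\le e^{\theta y-1}/\theta$ in (1), with $q=(\tau K_i(\theta)+L-1)/\theta$. This gives

$$\rho^A_\lambda(U)\le\frac{\tau K_i(\theta)+L}{\theta}.\tag{5}$$

For k = 0, take $N=\lceil L/\log^2L\rceil$ and θ = 2 log N. Repeating the arm given by the lemma has AV@R at most

$$L/\theta+8N+20N=(\tfrac12+o(1))L/\log L .$$

For k ≥ 1, let $M=\lceil(L/\log L)^{1/(k+1)}\rceil$ and $\theta_j=M^j\log M$ for j = 0,…,k. Since $\theta_k=o(L)$, the lemma applies to each $\theta_j$ when λ is small. Use N = M for j = 0, and N = 1 for j ≥ 1. Label the resulting arms 0,…,k. Pull them in this order, leaving arm j < k when its accumulated truncated loss reaches 9M.

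Every arm j satisfies $\tau K_j(\theta_j)\le 8M\theta_j$. By the Chernoff bound, arm j+1 is reached with probability at most $e^{-M\theta_j}=e^{-\theta_{j+1}}$. Hence each of the k+1 arms contributes at most 20λ to the expected total excess. The truncated losses of the first k arms sum to at most k(9M+1). Applying (5) to the last arm, we find that the AV@R is at most

$$20(k+1)+k(9M+1)+8+L/\theta_k .$$

For small λ, we have log M ≥ (log L)/(2k+2), and therefore $L/\theta_k\le2(k+1)M$. The stated bound follows. ∎

## B Proofs for the LazyRisk Algorithm

**Proof of Proposition 5.4.** If τ ≤ 144Dδ⁻⁸, the claim holds because f is nondecreasing. Assume from now on that $\tau>144D\delta^{-8}=16D/\gamma^2$.

*Step 1: The penalties.* We have γ/κ > 4, so m ≥ γ/(2κ). Thus

$$\kappa(m+1)\le\gamma,\qquad \tau/m\le72D\delta^{-8}.\tag{6}$$

The slope θ reaches its maximum Λ/δ at $a=\int_\delta^{\Lambda/\delta}w(y)\,dy/y\le2\delta$. Hence p(3δ) > Λ. Together with the definition of g, this gives

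$$p(a)\le\Lambda\ \Rightarrow\ a\le3\delta,\qquad g(b)\le\Lambda\ \Rightarrow\ b\le D/\kappa=\gamma\tau/4.\tag{7}$$

Directly from the definition of ℓ,

$$\delta^2/D\le\ell(a)\le2\delta^2,\qquad\theta(a)\ell(a)\ge\delta^3.\tag{8}$$

We also claim that

$$e^{-3\delta}\le\theta(a')/\theta(a)\le e^{3\delta}\qquad\text{whenever }|a'-a|\le2\ell(a).\tag{9}$$

Indeed, as long as log θ is within 3δ of log θ(a), its derivative lies between 0 and $e^{3\delta}/w(\theta(a))$. Over a distance 2ℓ(a), it therefore changes by at most $2\delta e^{3\delta}<3\delta$.

*Step 2: Invariants and the number of switches.* Let x = s+a and u = r−b. Reviews preserve both quantities. Each pull increases x by at least $e^{-7\delta}X$; for a large pull this holds because X−δℓ ≥ (1−δ)X. A small pull increases u by $e^{-\gamma}$, and a large pull increases it by 1. So at every time t up to retirement,

$$x\ge e^{-7\delta}S_t\ge0,\qquad0\le u\le t.\tag{10}$$

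We show by induction that every review ends with

$$-2\le a\le3\delta,\qquad b\le\gamma\tau/4,\qquad r<\tau.\tag{11}$$

During a phase, a increases by at most 2ℓ ≤ δ. Just before a review, we thus have s < 1 and a ≤ 4δ, which is also true at the start. Hence x ≤ 1.2, and (10) gives $S_t\le2$. By (8), at most 2D/δ² of the phases so far have had a total loss above their threshold ℓ. A large pull ends its phase in this way, so there have been at most 2D/δ² ≤ τ/2 large pulls. It follows that

$$u\le\tau-(1-e^{-\gamma})\tau/2<\tau-\gamma\tau/4 .$$

The quadruple (⌊u⌋, x, 0, ⌊u⌋−u) is a candidate at the review, and its potential is at most $\frac72e^\delta$. The minimizer has a = x−s ≥ −2, and so p(a) ≥ −2δ. Since h ≥ η and g > 0, both p(a) and g(b) are at most

$$\log\frac{7}{2\eta}+3\delta<\Lambda .$$

Now (7) and r = u+b give (11).

Before the last review, at most 2D/δ² phases end because of their loss, and at most τ/m end because of their length. By (6), the number of switches, including the one at retirement, is at most

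$$2D\delta^{-2}+72D\delta^{-8}+1\le144D\delta^{-8}.$$

*Step 3: The potential is a supermartingale.* A review cannot increase Φ, since the current quadruple is a candidate. Consider a phase that starts at $(r,s,a_0,b_0)$, and write $\theta_0=\theta(a_0)$ and $\ell=\ell(a_0)$. Before any pull of this phase, r and s are unchanged, and

$$a_0\le a\le a_0+\ell,\qquad b_0-(m-1)\le b\le b_0 .$$

Let X be the loss of this pull, and let Φ and Φ′ be the potentials before and after it. Put

$$Z=\frac{h(r+1,s+X)}{h(r,s)},\qquad\alpha=e^{-2\gamma}.$$

By the choice of arm, Z has conditional mean 1. It therefore suffices to prove that

$$\Phi'/\Phi\le\alpha Z+1-\alpha .\tag{12}$$

If X is large, then (8) and (9) give

$$\Phi'/\Phi=Z\,e^{p(a-\delta\ell)-p(a)}\le Z\exp(-e^{-3\delta}\theta_0\delta\ell)\le Z\,e^{-2\delta^4/3}=\alpha Z .$$

If X is small, then $(r+1,\,s+X,\,a_0-X,\,b_0+1)$ was a candidate at the last review, because r < τ and s+X ≤ 2. Its potential is at least that of the minimizer. Using (9), we get

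$$\log Z\ge p(a_0)-p(a_0-X)+g(b_0)-g(b_0+1)\ge e^{-3\delta}\theta_0X-\kappa e^{\kappa}g(b_0).$$

On the other hand,

$$\log\frac{\Phi'}{\Phi}=p(a+e^{-7\delta}X)-p(a)+g(b-e^{-\gamma})-g(b)\le e^{-4\delta}\theta_0X-\kappa e^{-\gamma-\kappa m}g(b_0).$$

We have $e^{-4\delta}\le\alpha e^{-3\delta}$, and (6) gives $e^{-\gamma-\kappa m}\ge\alpha e^\kappa$. Comparing the last two displays shows that $\Phi'/\Phi\le Z^\alpha$. By concavity, $Z^\alpha\le\alpha Z+1-\alpha$, which proves (12).

Consequently, the potential of the final quadruple has mean at most $\Phi(0,0,0,0)=e^\delta h(0,0)$.

*Step 4: From the potential to the true loss.* By (11) and the update rules, the final quadruple satisfies −3 ≤ a ≤ 4δ and b ≤ γτ/4. Thus p(a)+g(b) ≥ −3δ, and Step 3 gives

$$\mathbb E\,h(r,s)\le e^{4\delta}h(0,0).\tag{13}$$

If the algorithm never retires, then (10) gives $s\ge e^{-7\delta}S-4\delta$. By (3), $f(e^{-7\delta}S-5\delta)\le h(r,s)$.

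Suppose instead that it retires at time t. Then s ≥ 1, and (10) gives

$$e^{-7\delta}S-5\delta\le s-\delta+(S-S_t).$$

The function f is affine with slope c on (1/2,∞). So the conditional mean of $f(e^{-7\delta}S-5\delta)$, given the history at time t, is at most

$$f(s)+c\big((\tau-t)\mu-\delta\big).$$

Now r−t ≤ r−u = b ≤ γτ/4, and τμ ≤ 1/2 when c = 1. The last display is therefore at most f(s)+c(τ−r)μ, which is at most h(r,s) by (3).

Taking expectations and applying (13) completes the proof. ∎

In the next two proofs, we take δ = ε/40 and η = δλ, so that 144Dδ⁻⁸ ≤ k(ε,λ). We write $S'=e^{-7\delta}S-5\delta$.

**Proof of Theorem 5.1.** Repeating the arm that maximizes $\mathbb P(X^i=0)$ maximizes $\mathbb P(S=0)$ over all policies. This settles both parts when the corresponding risk of π is zero. Otherwise, rescale the losses so that this risk equals 1/2.

For the AV@R, take $f(s)=(s-q)_+$ with $q=\rho^V_\lambda(\pi)$. This function is admissible because q ∈ [0,1/2] and $\tau\mu\le\mathbb ES^\pi\le1/2$. Also, $\mathbb Ef(S^\pi)=\lambda(1/2-q)$. By (1) and Proposition 5.4,

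$$\rho^A_\lambda(S')\le q+e^{4\delta}(1/2-q+\delta)\le e^{4\delta}(1/2+\delta).$$

Hence

$$\rho^A_\lambda(S)\le e^{11\delta}(1/2+6\delta)\le e^{23\delta}/2\le(1+\varepsilon)/2 .$$

For the V@R, take $f(s)=1_{[s>1/2]}$. Proposition 5.4 gives

$$\mathbb P(S'>1/2)\le e^{4\delta}(1+\delta)\lambda\le(1+\varepsilon)\lambda .$$

Finally, S′ ≤ 1/2 implies $S\le e^{17\delta}/2\le(1+\varepsilon)/2$. ∎

**Proof of Theorem 5.2.** Rescale so that B = 1/2. Take a finite grid $\{x_j\}$ in [0,1/2] that contains both endpoints and has mesh at most δ. Let $\beta_j=\max\{\mathbb P(S^\pi>x_j),\lambda\}$.

For a probability vector ω, put $A=\sum_j\omega_j/\beta_j\le1/\lambda$ and

$$f(s)=\frac1A\sum_j\frac{\omega_j}{\beta_j}\,1_{[s>x_j]} .$$

This function is admissible, $\mathbb Ef(S^\pi)\le1/A$, and η ≤ δ/A. Proposition 5.4 therefore gives a policy with at most k(ε,λ) switches and

$$\sum_j\omega_j\,\frac{\mathbb P(S'>x_j)}{\beta_j}\le e^{4\delta}(1+\delta)<e^{5\delta}.$$

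The vectors $(\mathbb P(S'>x_j)/\beta_j)_j$ attained by randomized policies with at most k(ε,λ) switches form a convex set. This set meets the open orthant in which all coordinates are below $e^{5\delta}$. Otherwise, a separating hyperplane would give a probability vector ω that contradicts the last display. Let σ attain a point of that orthant.

Given x ∈ [0,1/2], choose $x_j\in[x,x+\delta]$. Then $e^{7\delta}(x_j+5\delta)\le x+20\delta=x+\varepsilon B$. It follows that

$$\mathbb P(S^\sigma>x+\varepsilon B)\le e^{5\delta}\beta_j\le(1+\varepsilon)\max\{\mathbb P(S^\pi>x),\lambda\}.\qquad\blacksquare$$

## C Proofs of the lower bounds

**Proof of Lemma 6.1.** (i) The policy incurs at most J unit losses. It reaches arm j with probability at most $\tau^je^{-v_j}$. Its expected loss from disasters is thus at most

$$\sum_{j=0}^J\tau^je^{-v_j}\cdot\tau^2\cdot3\lambda e^{v_j-W}\le6\lambda\tau^{-3}\le\lambda .$$

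The claim follows by subadditivity.

(ii) The hypothesis implies $\mathbb P(S\ge\tau)\le2\lambda$. By fixing a suitable seed, we may assume that the policy is deterministic. Follow the history on which every loss equals 1, until the policy chooses arm J or has made τ pulls. Let $j_1,\dots,j_T$ be the arms chosen.

The history before pull t has probability $e^{-z_{t-1}}>0$, so this sequence has at most k switches. A disaster at pull t makes S ≥ τ. Hence

$$e^{-z_{t-1}}\cdot3\lambda e^{v_{j_t}-W}\le2\lambda,$$

which implies (4). If arm J is never chosen, then T = τ and the full history has S = τ. In that case $e^{-z_T}\le2\lambda$, so $z_T\ge L-\log2>L/2$. ∎

**Proof of the lower bounds in Theorem 4.2.** Use the ladder with

$$J=k+1,\qquad\tau=\Big\lfloor\tfrac1{24}(L/\log L)^{1/(k+1)}\Big\rfloor,\qquad v_j=2W(2\tau)^{j-1}\quad(j\ge1).$$

For small λ,

$$\tau v_J=(k+6)(\log\tau)(2\tau)^{k+1}\le(k+6)\,12^{-(k+1)}L\le L/2 .$$

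In particular, the ladder is well defined.

Suppose that a sequence as in Lemma 6.1(ii) exists. By (4), it starts with arm 0. If all arms before time t are at most j ≤ J−2, then

$$z_{t-1}+W\le\tau v_{j+1}+W<v_{j+2}.$$

By (4), each switch therefore raises the highest arm used by at most one. With k switches, arm J is never reached, and $z_T\le\tau v_J\le L/2$. This is a contradiction.

Hence every policy with at most k switches has $\rho^A_\lambda\ge\rho^V_{2\lambda}\ge\tau$. Lemma 6.1(i) gives $\Gamma_k\ge\tau/(k+2)$, which implies the stated bound for small λ.

For the constant in $\Gamma_0$, use Example 1.1 with $p=1/(\tau^2\log\tau)$ and the largest τ for which $p^\tau\ge2\lambda$. Then $\tau=(\frac12+o(1))L/\log L$. Every fixed sequence has AV@R at least τ−1, while one switch achieves 1+o(1). Choosing the sequence at random does not help, because (1) shows that the AV@R is concave in the distribution. ∎

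**Proof of Theorem 5.3.** Put ν = 3ε, and use the ladder with

$$\tau=\lfloor(1+\varepsilon)(J+1)\rfloor+1,\qquad v_j=W\big((1+\nu)^j-1\big).$$

Here J is the largest integer for which $W(1+\nu)^J\le L/2$. Since W = O(J log J), we have

$$J=(1+o(1))\frac{\log L}{\log(1+\nu)}.$$

The differences $v_{j+1}-v_j=\nu(v_j+W)$ are at least 1 for small λ, so the ladder is well defined.

Suppose that a sequence as in Lemma 6.1(ii) exists with k+1 ≤ J/2. Put $y_t=z_t+2W$, so that (4) reads $v_{j_t}+W\le y_{t-1}$. Consider a run of d consecutive pulls of one arm j < J. It adds $d\nu(v_j+W)$ to y. Applying (4) at the first pull of the run, we see that the run multiplies y by at most 1+νd.

There are at most J/2 runs, and their total length is at most τ. By the inequality of arithmetic and geometric means, and because $(1+\nu\tau/R)^R$ increases with R,

$$y_t\le2W\Big(1+\frac{2\nu\tau}{J}\Big)^{J/2}$$

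as long as arm J has not been chosen. Now τ/J → 1+ε and 1+2ν(1+ε) < (1+ν)². For small λ, it follows that

$$y_t<W(1+\nu)^J=v_J+W\le L/2 .$$

By (4), arm J is never chosen. The same display then gives $z_T<L/2$, which is a contradiction.

Thus every policy with at most J/2−1 switches has $\rho^V_{2\lambda}\ge\tau>(1+\varepsilon)(J+1)$. The policy of Lemma 6.1(i) has $\rho^A_\lambda\le J+1$, and the theorem follows. ∎
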